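\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\bX{\mathbf X}
\newcommand\bB{\mathbf B}
\newcommand\br{\mathbf r}
\newcommand\cH{\mathcal H}
\newcommand\cV{\mathcal V}
\newcommand\cG{\mathcal G}
\newcommand\cO{\mathcal O}
\newcommand\jb[1]{\langle #1\rangle}
\renewcommand\Re{\operatorname{Re}}

\title{Coercivity on infinite-dimensional hypothesis spaces\\ for non-stationary interacting particle systems}
\author{Claude}
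\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For particle systems with potential $(a+r^\theta)^\gamma$, Li and Lu proved the coercivity condition on a finite-dimensional hypothesis space after a time that depends on the space. We show that, for smooth initial data and $\theta<2$, a single time works for all square-integrable kernels of a given range, and that the coercivity form is then equivalent to the squared $H^{-(d+\theta)/2}$ norm. For the potentials $r^\theta$ with $(d+\theta)(2-\theta)\le2$ and initial laws of Gibbs type, we prove coercivity on the whole $L^2$ space for every time horizon and every number of particles. Two counterexamples show that the first result fails when $\theta=2$, and that it fails for unbounded range even when the initial positions are i.i.d.
\end{abstract}

\tableofcontents

\section{Introduction}
Consider $N\ge3$ particles in $\R^d$, driven by independent Brownian motions $\bB_i$, that obey
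\begin{equation}\label{eq:sys}
d\bX_i^t=\frac1N\sum_{j\ne i}\phi(|\bX_j^t-\bX_i^t|)(\bX_j^t-\bX_i^t)\,dt+d\bB_i^t,\qquad 1\le i\le N.
\end{equation}
One wishes to recover $\phi$ from observations. The drift involves only sums of values of $\phi$, so it is not clear that the data determine it. The estimators in \cite{LZTM19,LMT20,WSL23,WL26} rely on some form of coercivity to settle this point. We study the form introduced in \cite{LLMTZ21}, which remains meaningful as $N\to\infty$. Put $\br_{ij}^t=\bX_i^t-\bX_j^t$ and
\[
F_h(u)=h(|u|)\frac{u}{|u|},\qquad I_t(h)=\E\big[F_h(\br_{12}^t)\cdot F_h(\br_{13}^t)\big],\qquad \bar I_T(h)=\frac1T\int_0^TI_t(h)\,dt .
\]
Let $\bar\rho_T$ be the average over $[0,T]$ of the law of $|\br_{12}^t|$.

\begin{definition}[Coercivity condition \cite{LLMTZ21,LL20}]\label{def:cc}
The coercivity condition holds on $[0,T]$ and on a linear space $\cH\subset L^2(\bar\rho_T)$ if each finite-dimensional subspace $\cH'\subset\cH$ has a constant $c_{\cH',T}>0$ with $\bar I_T(h)\ge c_{\cH',T}\|h\|^2_{L^2(\bar\rho_T)}$ on $\cH'$. Equivalently, $\bar I_T(h)>0$ for all nonzero $h\in\cH$.
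\end{definition}

This condition was proved in \cite{LLMTZ21} for linear systems with Gaussian initial data, and for some stationary systems of three particles. In a static model, the form is nonnegative when the differences are conditionally independent \cite{WSL23}. The only result we know for nonlinear, non-stationary systems is that of Li and Lu \cite{LL20}. They take $\phi(r)=\Phi'(r)/r$ with
\begin{equation}\label{eq:Phi}
\Phi(r)=(a+r^\theta)^\gamma,\qquad \theta\in(1,2],\quad\gamma\in(0,1],\quad q:=\theta\gamma>1 .
\end{equation}
We always take $a>0$. This loses nothing, since a potential with $a=0$ is a pure power and is recovered, up to a constant, with $\gamma=1$. Writing $I_\infty$ for the stationary form, \cite[Theorem 5.1]{LL20} gives coercivity on a finite-dimensional space $\cH$ when
\begin{equation}\label{eq:LL}
T>(1+4S_\cH)(2CS_\cH)^{2/\kappa},\qquad S_\cH=\sup_{0\ne h\in\cH}\frac{\|h\|_\infty^2}{I_\infty(h)},
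\end{equation}
where $\kappa$ is the exponent in a polynomial rate of convergence. Nonparametric estimation refines $\cH$ while $T$ stays fixed. Under refinement $S_\cH$ diverges (Example \ref{ex:steps}), so \eqref{eq:LL} does not cover that situation.

In this paper we obtain the following results for the family \eqref{eq:Phi}.
\begin{itemize}
\item[(i)] \emph{A time that does not depend on the dimension of $\cH$} (Theorem \ref{thm:main}). Let $\theta<2$ and let the initial density be a Schwartz function. For every $R$ there is $T_R$ such that, for $T\ge T_R$, coercivity holds on the space of all $h\in L^2(\bar\rho_T)$ supported in $[0,R]$. On that space $\bar I_T(h)\asymp\|F_h\|^2_{H^{-(d+\theta)/2}}$. For the whole family, and any initial law with a first moment, \eqref{eq:LL} improves to $T\ge CS_\cH$.
\item[(ii)] \emph{All times and all kernels} (Theorem \ref{thm:all}). Let $\Phi(r)=r^\theta$ with $(d+\theta)(2-\theta)\le2$, which is no restriction when $d=1$. For initial laws of Gibbs type, coercivity holds on all of $L^2(\bar\rho_T)$ for every $T>0$ and every $N$. This covers particles released from one point or from equilibrium in an external trap.
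\item[(iii)] \emph{Sharpness} (Theorems \ref{thm:iid} and \ref{thm:smooth}). For every nonlinear member of \eqref{eq:Phi} there are i.i.d.\ Schwartz initial data for which coercivity on $L^2(\bar\rho_T)$ fails for every $T$. For $\theta=2$ there are exchangeable Schwartz data for which it fails for every $T$ already on kernels supported in $[0,R]$.
\end{itemize}
So neither $R<\infty$ nor $\theta<2$ can be dropped from (i), and the Gibbs laws in (ii) cannot be replaced by arbitrary product laws. The counterexamples concern Definition \ref{def:cc}, and not the weaker finite-$N$ condition of \cite{LZTM19,LMT20}. We do not treat the additional negative definite term that \cite{LL20} allows in the potential, and we do not know whether (ii) holds when $(d+\theta)(2-\theta)>2$.

For (i) we compare with the stationary state and freeze particles $4,\dots,N$, as in \cite{LL20}. The new point is that the cusp $|x|^\theta$ makes $I_\infty$ elliptic of order $-(d+\theta)$, and that $I_t-I_\infty$ is small at exactly that order. Related ideas appear for electronic wave functions, where the cusp governs the spectrum of the density matrix \cite{Sob22} and regularity can be proved in Fourier variables \cite{Yse25}. For (ii) we use an argument on path space in the manner of reflection positivity \cite{FILS78}. It needs a three-body kernel to be negative definite, and we determine exactly when it is. That problem resembles the weighted positivity problems of \cite{Eil00,CS13}.

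Sections \ref{sec:erg} and \ref{sec:sob} prove convergence to equilibrium, first in total variation and then in a negative Sobolev norm. Section \ref{sec:stat} bounds the stationary form from below, and Section \ref{sec:large} proves (i). Sections \ref{sec:all} and \ref{sec:fail} prove (ii) and (iii). Appendix \ref{sec:app} collects facts on kernels and Fourier transforms.

\section{Convergence in total variation}\label{sec:erg}
We write $\jb x=(1+|x|^2)^{1/2}$, $\Phi(x)=\Phi(|x|)$ and $b=\nabla\Phi$. The function $\Phi$ is convex and $|b(x)|\le q|x|^{q-1}$. The system \eqref{eq:sys} has generator
\[
\cG=\tfrac12\Delta-\nabla J\cdot\nabla,\qquad J(x)=\frac1N\sum_{i<j}\Phi(x_i-x_j).
\]
The relative positions $\br^t=(\br_{12}^t,\dots,\br_{1N}^t)$ form a Markov process, whose state we denote by $y=(y_2,\dots,y_N)$. Let $\mu_t$ be its law, and let $\pi$ be the probability measure proportional to $e^{-2J}dy$. Constants may depend on $d$, $N$, $\Phi$ and the initial law, but never on $h$ or $\cH$.

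\begin{theorem}\label{thm:erg}
The measure $\pi$ is invariant. If $\E|\br^0|<\infty$, then $\int_0^\infty\|\mu_t-\pi\|_{TV}\,dt<\infty$. If $\br^0$ has moments of all orders, then $\int\jb y^k\,d|\mu_t-\pi|\le C_k(1+t)^{-2}$ for all $k,t\ge0$.
\end{theorem}

The proof uses a standard representation of the semigroup, which we need again in Section \ref{sec:all}.

\begin{lemma}\label{lem:FK}
If $\bB$ is a Brownian motion in $\R^{dN}$ started at $x$, then
\begin{equation}\label{eq:FK}
\E_xf(\bX^t)=\E_x\Big[f(\bB^t)\exp\Big(J(x)-J(\bB^t)+\frac12\int_0^t(\Delta J-|\nabla J|^2)(\bB^s)\,ds\Big)\Big].
\end{equation}
The process is reversible with respect to $e^{-2J}dx$. It has a transition density that is bounded below by a positive constant on compact subsets of $(0,\infty)\times\R^{dN}\times\R^{dN}$.
\end{lemma}

\begin{proof}
The drift has linear growth, so the solution is unique in law and given by Girsanov's formula \cite[Propositions 5.3.6 and 5.3.10]{KS91}. It\^o's formula holds for $J(\bB^t)$: replace $|x_i-x_j|^2$ by $|x_i-x_j|^2+\delta$ and let $\delta\to0$. The second derivatives are dominated by $C\sum_{i<j}(1+|x_i-x_j|^{\theta-2})$, and $\theta-2>-1$. This gives \eqref{eq:FK}. Now condition on $\bB^t$. Reversibility follows by reversing the Brownian bridge. The lower bound follows from $\Delta J\ge0$ and Jensen's inequality.
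\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:erg}}]
Invariance follows from reversibility and translation invariance. Let $\varrho^2=1+\sum_i|x_i-\bar x|^2$, where $\bar x$ is the center of mass. Then $\varrho$ is a function of $y$ comparable to $\jb y$, and $\nabla\varrho$ and $\Delta\varrho$ are bounded. Since $q>1$,
\[
\nabla J\cdot\nabla\varrho=\frac1{N\varrho}\sum_{i<j}|x_i-x_j|\,\Phi'(|x_i-x_j|)\to\infty\qquad\text{as }\varrho\to\infty .
\]
Hence $\cG e^\varrho\le C-e^\varrho$ and $\cG\varrho^k\le C_k$. The time-one chain therefore has the geometric Lyapunov function $e^\varrho$, and by Lemma \ref{lem:FK} it satisfies Doeblin's condition on each sublevel set. Under these two conditions Harris' theorem \cite{HM11} gives
\[
\|\mathrm{Law}(\br^t\mid\br^0=y)-\pi\|_{TV}\le\min\{2,\,Ce^{\varrho(y)-ct}\}.
\]
The integral of the right side over $t$ is at most $C\varrho(y)$, which proves the first estimate. The right side is also at most $C\varrho(y)^5(1+t)^{-5}$. As $\E\varrho(\br^t)^{2k}\le C_k(1+t)$, the Cauchy--Schwarz inequality gives the second estimate.
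\end{proof}

\section{Convergence in a negative Sobolev norm}\label{sec:sob}
Total variation controls $I_t(h)-I_\infty(h)$ only through $\|h\|_\infty$. We now replace this by a much weaker norm. Let $m=d+\theta$ if $\theta<2$, and let $m$ be any fixed number larger than $d+1$ if $\theta=2$. In both cases $m-1>d$. Define
\[
\cV=\{h:\jb\cdot^{-d}F_h\in L^2(\R^d)\},\qquad \|h\|_*=\|\jb\cdot^{-d}F_h\|_{H^{-m/2}(\R^d)} .
\]
The space $\cV$ contains the bounded functions, and $\|h\|_*\le C\|h\|_\infty$.

\begin{theorem}\label{thm:sob}
Suppose that $\br^0$ has moments of all orders. For $t\ge1$, the densities of $\br_{12}^t$ and $\br_{13}^t$ are at most $C\jb u^{-2d}$, and for all $h\in\cV$,
\begin{equation}\label{eq:sob}
|I_\infty(h)|\le C\|h\|_*^2,\qquad |I_t(h)-I_\infty(h)|\le C(1+t)^{-2}\|h\|_*^2 .
\end{equation}
If $\br^0$ has a Schwartz density, the same statements hold for all $t\ge0$.
\end{theorem}

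The theorem rests on a pointwise Fourier bound. Let $\cO$ be the algebra of smooth functions all of whose derivatives have polynomial growth. Let $K=(\xi_2,\dots,\xi_N)$ be dual to $y$, and put
\[
\xi_1=-\xi_2-\xi_3,\qquad \Lambda=\max_{i\le3}\jb{\xi_i},\qquad\lambda=\min_{i\le3}\jb{\xi_i}.
\]

\begin{lemma}\label{lem:four}
Suppose that $\br^0$ has moments of all orders. Let $(\nu_t,e(t))$ be one of the pairs $(\mu_t-\pi,(1+t)^{-2})$, $(\pi,1)$ and $(\mu_t,1)$. For every $\chi\in\cO$ and $t_0>0$,
\[
|\widehat{\chi\nu_t}(K)|\le C_{\chi,t_0}\,e(t)\,\Lambda^{-m}\lambda^{-m+1/2},\qquad t\ge t_0 .
\]
For the third pair one may take $t_0=0$ if $\mu_0$ has a Schwartz density.
\end{lemma}

\begin{proof}
Call a weight $W(K)$ \emph{admissible} if $|\widehat{\chi\nu_t}|\le C_{\chi,t_0}e(t)W$ for all $\chi\in\cO$ and $t\ge t_0>0$. Let $W_\alpha=(\Lambda\lambda)^{-\alpha}$. By Theorem \ref{thm:erg}, $W_0$ is admissible. We claim that for $\alpha\ge0$,
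\begin{equation}\label{eq:boot}
W_\alpha\text{ admissible}\quad\Longrightarrow\quad\Lambda^{-1+(\alpha-m+1)_+}W_\alpha\text{ admissible}.
\end{equation}
Since $\Lambda^{-1}\le W_{1/2}$, finitely many applications show that $W_{m-1/2}$ is admissible. One more gives $\Lambda^{-1/2}W_{m-1/2}$, which is the stated bound.

The generator of $\br^t$ is $\mathcal L=\frac12\nabla\cdot A\nabla+\mathbf v\cdot\nabla$. Here $A\ge I$ is a constant matrix, and each block of $\mathbf v$ is a linear combination of the $b(y_i)$ and $b(y_i-y_j)$. Dynkin's formula for $\chi(y)e^{-iK\cdot y}$ gives
\begin{equation}\label{eq:ode}
\partial_t\widehat{\chi\nu_t}+\tfrac12(K\cdot AK)\,\widehat{\chi\nu_t}=-iK\cdot\big[(A\nabla\chi+\chi\mathbf v)\nu_t\big]^\wedge+\big[(\mathcal L\chi)\nu_t\big]^\wedge .
\end{equation}
With a smooth cutoff, split $b=b^0+b^1$, where $b^0$ has compact support and $b^1\in\cO$. Then $|\widehat{b^0}(\zeta)|\le C\jb\zeta^{1-m}$, by Lemma \ref{lem:cusp} if $\theta<2$ and by smoothness if $\theta=2$. So the brackets in \eqref{eq:ode} are finite sums of terms $\chi'\nu_t$ with $\chi'\in\cO$, each multiplied by at most one component of $b^0(y_i)$ or $b^0(y_i-y_j)$.

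Such a multiplication integrates translates of $\widehat{\chi'\nu_t}$ against $\widehat{b^0}(\zeta)d\zeta$. The translation either fixes the triple $(\xi_1,\xi_2,\xi_3)$, or fixes one entry $\xi_i$ and moves the other two by $\zeta$ and $-\zeta$. The triple sums to zero, so its two largest entries are comparable. Hence, whenever $\{i,j,k\}=\{1,2,3\}$,
\begin{equation}\label{eq:W}
W_\alpha\asymp\jb{\xi_i}^{-\alpha}\big(\jb{\xi_j}^{-\alpha}+\jb{\xi_k}^{-\alpha}\big).
\end{equation}
Moreover, because $m-1>d$,
\begin{equation}\label{eq:conv}
\int\jb\zeta^{1-m}\jb{\xi-\zeta}^{-\alpha}d\zeta\le C\jb\xi^{-\min(\alpha,m-1)} .
\end{equation}
It suffices to check this for $\alpha\le m-1$. The bound is clear on $|\xi-\zeta|\ge|\xi|/2$. On the complement $|\zeta|>|\xi|/2>|\xi-\zeta|$, so the integrand is at most $\jb\zeta^{-\alpha}\jb{\xi-\zeta}^{1-m}$, and the bound follows.

By \eqref{eq:W} and \eqref{eq:conv}, the right side of \eqref{eq:ode} is at most $Ce(t)\jb K\Lambda^{(\alpha-m+1)_+}W_\alpha$ for $t\ge t_0/2$. Solve \eqref{eq:ode} on $[t-\delta,t]$ with $\delta=\min(1,t_0/2)$. The initial term is $O(e(t)e^{-\delta|K|^2/2})$, and
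\[
\jb K\int_0^\delta e^{-s|K|^2/2}ds\le C\jb K^{-1}\le C\Lambda^{-1}.
\]
This proves \eqref{eq:boot}. For Schwartz data, run the same induction with $t_0=0$. Use $\delta=\min(1,t)$, and note that $\widehat{\chi\mu_0}$ decreases rapidly.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sob}}]
Take $\chi=\jb{y_2}^{2d}$ and $K=(\xi_2,0,\dots,0)$ in Lemma \ref{lem:four}. The bound $\jb{\xi_2}^{-m}$ is integrable, which gives the density estimate for $\br_{12}^t$. The same argument applies to $\br_{13}^t$ and to $\pi$. Thus the forms in \eqref{eq:sob} are continuous functions of the vector field $G=\jb\cdot^{-d}F_h\in L^2$, and it suffices to bound them for Schwartz fields $G$.

Now take $\chi=\jb{y_2}^d\jb{y_3}^d$ and $\xi_4=\dots=\xi_N=0$. With $\Psi=\jb\cdot^{-m/2}|\widehat G|$, Fourier inversion gives
\[
\Big|\int G(y_2)\cdot G(y_3)\,\chi\,d\nu_t\Big|\le Ce(t)\iint\Psi(\xi_2)\Psi(\xi_3)\frac{\jb{\xi_2}^{m/2}\jb{\xi_3}^{m/2}}{\Lambda^m\lambda^{m-1/2}}\,d\xi_2d\xi_3 .
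\]
Considering which entry attains $\lambda$, we see that the fraction is at most
\[
\jb{\xi_2+\xi_3}^{1/2-m}+\jb{\xi_2}^{-(m-1)/2}\jb{\xi_3}^{-m/2}+\jb{\xi_2}^{-m/2}\jb{\xi_3}^{-(m-1)/2}.
\]
Since $m-1>d$, the first term is an integrable convolution kernel and the others are square integrable. So the double integral is at most $C\|\Psi\|_{L^2}^2\le C\|G\|^2_{H^{-m/2}}$. Applying this to the three pairs of Lemma \ref{lem:four} proves the theorem.
\end{proof}

\section{A lower bound for stationary processes}\label{sec:stat}
We show next that, when $\theta<2$, the stationary form dominates the norm of Theorem \ref{thm:sob}. Let $\cV_R$ consist of the $h\in\cV$ that vanish on $(R,\infty)$. On $\cV_R$, the norm $\|h\|_*$ is equivalent to $\|F_h\|_{H^{-m/2}}$.

\begin{theorem}\label{thm:stat}
We have $I_\infty(h)>0$ for all nonzero $h\in\cV$. If $\theta<2$, then for each $R$ there is $c_R>0$ such that $I_\infty(h)\ge c_R\|h\|_*^2$ for all $h\in\cV_R$.
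\end{theorem}

The first assertion is due to Li and Lu \cite[Theorem 4.2]{LL20}. The second depends on the following lemma about $g=e^{-2\Phi/N}$.

\begin{lemma}\label{lem:g}
If $\theta<2$, then $\widehat g(\xi)\ge c\jb\xi^{-d-\theta}$ for some $c>0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:strict}, $g$ is a mixture of Gaussians. It is also integrable, so $\widehat g$ is positive and continuous. Let $c_0=2\gamma a^{\gamma-1}/N$. The difference $g(x)-g(0)e^{-c_0|x|^\theta}$ is a smooth function of $|x|^\theta$ that vanishes to second order at $0$. By Lemma \ref{lem:cusp}, its Fourier transform is $O(|\xi|^{-d-2\theta})$. The transform of $e^{-c_0|x|^\theta}$ is a multiple of an isotropic stable density, which is asymptotic to a positive constant times $|\xi|^{-d-\theta}$ \cite[Theorem 2.1]{BG60}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stat}}]
For $w=(y_4,\dots,y_N)$ let $g_w(u)=g(u)\prod_{l\ge4}g(u-y_l)$. There is a positive continuous function $\omega$ such that
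\[
I_\infty(h)=\int\omega(w)\iint (g_wF_h)(u)\cdot(g_wF_h)(v)\,g(u-v)\,du\,dv\,dw ;
\]
for $N=3$ the variable $w$ is absent. Lemma \ref{lem:strict} gives the first assertion. For $\theta<2$ and $h\in\cV_R$, Plancherel's theorem and Lemma \ref{lem:g} bound the inner double integral below by $c\|g_wF_h\|^2_{H^{-m/2}}$.

Let $\eta=\chi/g$, where $\chi\in C_c^\infty$ equals $1$ on the ball of radius $R+1$. Lemma \ref{lem:cusp}, applied to $\eta-\eta(0)\chi$, gives $\widehat\eta=O(\jb\xi^{-m})$. Since $m>d$, it follows that $\eta\in H^{m/2}$, and this space is an algebra. By duality, the translates of $\eta$ are uniformly bounded multipliers on $H^{-m/2}$. If $|y_l|\le1$ for all $l\ge4$, then
\[
F_h=\eta\prod_{l\ge4}\eta(\cdot-y_l)\;g_wF_h,\qquad\text{so}\qquad\|F_h\|_{H^{-m/2}}\le C_R\|g_wF_h\|_{H^{-m/2}} .
\]
Integrating over these $w$ completes the proof.
\end{proof}

\section{Coercivity for large time}\label{sec:large}
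We combine the preceding sections into the strengthened form of \cite[Theorem 5.1]{LL20}. For Schwartz data, the time-averaged density of $\br_{12}^t$ is bounded above by Theorem \ref{thm:sob} and locally bounded below by Lemma \ref{lem:FK}. Hence $\cV_R$ is exactly the space of $h\in L^2(\bar\rho_T)$ supported in $[0,R]$.

\begin{theorem}[Coercivity for large time]\label{thm:main}
Let $\Phi$ be given by \eqref{eq:Phi}, and let $d\ge1$ and $N\ge3$.
\begin{itemize}
\item[(1)] If $\E|\br^0|<\infty$, the coercivity condition holds on any space $\cH$ of bounded functions when $T\ge CS_\cH$.
\item[(2)] If $\br^0$ has a Schwartz density, it holds on any space $\cH\subset\cV$, of any dimension, when $T\ge CS^*_\cH$. Here $S^*_\cH=\sup_{0\ne h\in\cH}\|h\|_*^2/I_\infty(h)$.
\item[(3)] If $\br^0$ has a Schwartz density and $\theta<2$, then for every $R$ there is $T_R<\infty$ such that it holds on all of $\cV_R$ when $T\ge T_R$. Moreover, there are $c,C>0$, independent of $T$ and $h$, with
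\begin{equation}\label{eq:two}
c\|F_h\|^2_{H^{-(d+\theta)/2}}\le\bar I_T(h)\le C\|F_h\|^2_{H^{-(d+\theta)/2}},\qquad h\in\cV_R,\quad T\ge T_R .
\end{equation}
\item[(4)] If $\theta<2$ and $\br^0$ only has moments of all orders, then \eqref{eq:two} holds with $\bar I_T$ replaced by $I_T$, or by the average of $I_t$ over $[1,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (1), Theorem \ref{thm:erg} gives $|\bar I_T(h)-I_\infty(h)|\le C'\|h\|_\infty^2/T$. In case (2), Theorem \ref{thm:sob} gives the same bound with $\|h\|_*$ in place of $\|h\|_\infty$. With $C=2C'$ we get $\bar I_T\ge\frac12I_\infty$ on $\cH$, and $I_\infty$ is strictly positive by Theorem \ref{thm:stat}. If $\theta<2$, that theorem also gives $S^*_{\cV_R}\le1/c_R$. This proves (3), the upper bound coming from \eqref{eq:sob}. Part (4) follows in the same way from \eqref{eq:sob} for $t\ge1$.
\end{proof}

\begin{example}\label{ex:steps}
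Let $\cH_n\subset\cV_R$ be the step functions on $n$ equal subintervals of $[0,R]$. The indicator of the first subinterval shows that $S_{\cH_n}\ge cn^{2d}$, so \eqref{eq:LL} requires $T$ of order at least $n^{2d}$. Under the hypotheses of Theorem \ref{thm:main}(3), we have instead
\[
c_{\cH_n,T}\ge c\,n^{-(d+\theta)}\qquad\text{for all }n\text{ and all }T\ge T_R .
\]
To see this, take a nonzero smooth $1$-periodic $\varphi\ge0$ that vanishes near the integers, and put $G(u)=\varphi(n|u|/R)F_h(u)$. Then $\int G\cdot F_h\ge c\|F_h\|_{L^2}^2$. Interpolation between integer orders gives $\|G\|_{H^{m/2}}\le Cn^{m/2}\|F_h\|_{L^2}$. Hence $\|F_h\|_{H^{-m/2}}\ge cn^{-m/2}\|F_h\|_{L^2}$, and \eqref{eq:two} applies.
\end{example}

\section{Coercivity for all time}\label{sec:all}
For power potentials and a class of non-stationary initial laws, no condition on $T$ or on the hypothesis space is needed.

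\begin{theorem}[Coercivity for all time]\label{thm:all}
Let $\Phi(r)=r^\theta$, where $1<\theta\le2$ and
\begin{equation}\label{eq:range}
(d+\theta)(2-\theta)\le2 .
\end{equation}
Let $\bX^0$ have the law $Z^{-1}e^{-\beta J(x)}\nu_1(dx_1)\cdots\nu_N(dx_N)$. Here $\beta\ge1$, and the $\nu_i$ are $\sigma$-finite measures with $\nu_2=\nu_3$ and $0<Z<\infty$. Then $I_t(h)>0$ whenever $t>0$ and $0<\E[h(|\br_{12}^t|)^2]<\infty$. In particular, the coercivity condition holds on $L^2(\bar\rho_T)$ for every $T>0$ and every $N\ge3$.
\end{theorem}

\begin{remark}
(i) Condition \eqref{eq:range} always holds for $d=1$. It reads $\theta\ge\sqrt2$ for $d=2$ and $\theta\ge(\sqrt{17}-1)/2$ for $d=3$. (ii) With $\nu_i=\delta_0$, all particles start at one point. With $\beta=2$ and $\nu_i=e^{-2V}dx$, they start from equilibrium in a trap $V$ that is removed at time $0$. Laws of this type are the modulated Gibbs measures of \cite{RS23}.
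\end{remark}

The obstacle to positivity in \eqref{eq:FK} is the three-body part of $|\nabla J|^2$, which is built from the kernel
\[
\Xi(x,y)=b(x)\cdot b(y)+b(x-y)\cdot\big(b(x)-b(y)\big),\qquad x,y\in\R^d .
\]

\begin{proposition}\label{prop:three}
Let $\Phi(r)=r^\theta$ with $1<\theta\le2$. Then $\Xi$ is negative definite if and only if \eqref{eq:range} holds.
\end{proposition}

We shall reduce the proposition to an inequality for the Gamma function. Put $\epsilon=1-\theta/2$ and $s=(d+\theta)/2$, so that \eqref{eq:range} reads $\epsilon s\le\frac12$. For $\tau>0$, let $\vartheta(x)$ be a continuous branch of $\arg\Gamma(x+i\tau)$, $x\in\R$. For an integer $\ell\ge0$, with $\ell\le1$ if $d=1$, let $k=(\ell-1)/2$ and
\[
\Theta=\vartheta(k+\epsilon)-\vartheta(k)+\vartheta(k+s)-\vartheta(k+s+\epsilon).
\]

\begin{lemma}\label{lem:gamma}
If $\epsilon s\le\frac12$, then $0\le\Theta\le\arctan\frac1{2\tau}$. If $\ell=3$, then for any $\theta\in(1,2)$ we have $\tau\Theta\to\epsilon s$ as $\tau\to\infty$.
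\end{lemma}

\begin{proof}
Let $\kappa(x)=\tau/(x^2+\tau^2)$, so that $\arctan\frac1{2\tau}=\int_0^{1/2}\kappa$. The series for $\Gamma'/\Gamma$ gives $\vartheta'(x)=\sum_{n\ge0}\kappa(x+n)$. With $M=-\vartheta''$, we therefore have, for $n=0,1,2$,
\begin{equation}\label{eq:peel}
\Theta=\sum_{j=0}^{n-1}\int_{k+j}^{k+j+\epsilon}\kappa+\int_0^\epsilon\!\!\int_n^sM(k+x+y)\,dy\,dx .
\end{equation}
The function $M(y)=\sum_{n\ge0}2\tau(y+n)/((y+n)^2+\tau^2)^2$ satisfies
\begin{equation}\label{eq:makai}
\frac{\tau}{y^2-y+\frac12+\tau^2}\le M(y)\le\frac{\tau}{y^2-y+\tau^2},\qquad y\ge1 .
\end{equation}
For $y=1$ these are Makai's bounds for Mathieu's series \cite{Mak57}, and his telescoping argument works for all $y\ge1$. Indeed, $u_c(y)=(y^2-y+c+\tau^2)^{-1}$ satisfies
\[
u_c(y)-u_c(y+1)=\frac{2y}{(y^2+c+\tau^2)^2-y^2}.
\]
This is at least $2y/(y^2+\tau^2)^2$ for $c=0$, and at most that for $c=\frac12$. The second assertion follows from \eqref{eq:makai} and \eqref{eq:peel} with $n=0$. We also note that $M(y)\le\kappa(\frac12)$ for $y\ge\frac32$.

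For the first assertion, let $\epsilon$ vary in $[0,\frac12]$ with $s=\frac d2+1-\epsilon$. Then $\epsilon s$ is increasing, and $\Theta=0$ at $\epsilon=0$. Also $\partial_\epsilon\Theta=\vartheta'(k+\epsilon)-\vartheta'(k+s)\ge0$, because $|k+\epsilon+n|\le k+s+n$ for $n\ge0$. So $\Theta\ge0$, and it suffices to prove the upper bound when $\epsilon s=\frac12$.

\textbf{Case I: $d=1$.} Here $\epsilon=\frac12$, $s=1$ and $k\in\{-\frac12,0\}$. So \eqref{eq:peel} with $n=1$ gives $\Theta=\int_0^{1/2}\kappa$.

\textbf{Case II: $d\ge2$ and $k\ge\frac12$.} Taking $n=1$ gives $\Theta\le\epsilon s\,\kappa(\frac12)\le\int_0^{1/2}\kappa$.

\textbf{Case III: $d\ge2$ and $k\in\{-\frac12,0\}$.} Let $U=[0,\frac12-\epsilon]$ if $k=-\frac12$, and $U=[\epsilon,\frac12]$ if $k=0$. Since $\kappa$ is even, \eqref{eq:peel} with $n=2$ reduces the claim to
\begin{equation}\label{eq:III}
\int_{k+1}^{k+1+\epsilon}\kappa+\int_0^\epsilon\!\!\int_2^sM(k+x+y)\,dy\,dx\le\int_U\kappa .
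\end{equation}
If $d\ge3$, then $s\ge2$. The left side is then at most $\epsilon(s-1)\kappa(\frac12)=|U|\kappa(\frac12)$, which suffices.

If $d=2$, then $\epsilon=1-2^{-1/2}$, $s=2-\epsilon$ and $|U|+\epsilon^2=\epsilon$. With $v'=(k+1)(k+1+\epsilon)$, inequality \eqref{eq:III} becomes
\[
\arctan\frac{\epsilon\tau}{v'+\tau^2}\le\int_U\kappa+\int_0^\epsilon\!\!\int_0^\epsilon M(k+2+x-y)\,dy\,dx .
\]
By \eqref{eq:makai} and the convexity of $v\mapsto\tau/(v+\tau^2)$, the right side is at least $\epsilon\tau/(v+\tau^2)$, where
\[
v=\frac1\epsilon\int_Ux^2dx+\epsilon\Big[(k+1)(k+2)+\frac12+\frac{\epsilon^2}6\Big].
\]
For $k=-\frac12$ we have $v<0.381$ and $v'>0.396$. For $k=0$ we have $v<0.86$ and $v'>1$. In both cases $v<v'$, and the inequality follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:three}}]
We may rescale so that $b(x)=|x|^{\theta-2}x$. Put $\alpha=\theta-1$. Since $\Xi(x,0)=|b(x)|^2$, fact (K2) of the appendix shows that $\Xi$ is negative definite exactly when
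\[
P(x,y)=|b(x)|^2+|b(y)|^2-\Xi(x,y)
\]
is positive definite. For $\theta=2$ we have $P=x\cdot y$, so assume $\theta<2$.

\textbf{Step 1: diagonalization.} For $|x|\ne|y|$ we have $P(x,y)=Q(x,y)+Q(y,x)$, where
\[
Q(x,y)=b(x)\cdot\big[b(x)-b(x-y)-b(y)\mathbf 1_{|y|>|x|}\big].
\]
This kernel is homogeneous of degree $2\alpha$, and $|Q(x,y)|\le C\min(|y|,1)$ when $|x|=1$. As $0<\alpha<1$, the kernel $Q(x,y)(|x||y|)^{-\alpha}$ decays exponentially in $|\log(|y|/|x|)|$. It thus defines a bounded operator on $L^2(|y|^{-d}dy)$ that commutes with dilations and orthogonal maps. By the Mellin transform and the Funk--Hecke formula, this operator is multiplication by continuous functions $\rho_\ell(\tau)$, given by
\[
\rho_\ell(\tau)Y(x)=\int Q(x,y)|y|^{2i\tau-\alpha-d}Y(y)\,dy,\qquad|x|=1 .
\]
Here $Y$ is a spherical harmonic of degree $\ell$, extended to be homogeneous of degree $0$. The kernel $P$ is continuous and $P(0,\cdot)=0$. So $P$ is positive definite if and only if $\Re\rho_\ell(\tau)\ge0$ for all $\ell$ and $\tau$. By conjugation and continuity it is enough to consider $\tau>0$.

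\textbf{Step 2: the multiplier.} For $0<\Re z<d$, the Fourier transform of $|y|^{z-d}Y(y)$ is
\[
(-i)^\ell2^z\pi^{d/2}\,\frac{\Gamma(\frac{\ell+z}2)}{\Gamma(\frac{\ell+d-z}2)}\,|\xi|^{-z}Y(\xi);
\]
see \cite[Chapter IV, Theorem 4.1]{SW71}. Regard $\theta$ for the moment as a complex parameter. For $\Re\theta>-d$, $\Re z>0$ and $\Re(\theta+z)<0$, this yields the Riesz composition formula
\begin{equation}\label{eq:riesz}
\int|x-y|^\theta|y|^{z-d}Y(y)\,dy=C_\theta\,G_\ell(z)\,|x|^{\theta+z}Y(x),
\end{equation}
where
\[
C_\theta=\pi^{d/2}\frac{\Gamma(\frac{d+\theta}2)}{\Gamma(-\frac\theta2)},\qquad G_\ell(z)=\frac{\Gamma(\frac{\ell+z}2)\,\Gamma(\frac{\ell-\theta-z}2)}{\Gamma(\frac{\ell+d-z}2)\,\Gamma(\frac{\ell+d+\theta+z}2)} .
\]
Subtract \eqref{eq:riesz} at two points $x,x'\ne0$, and put $D(y)=|x-y|^\theta-|x'-y|^\theta$. The left side becomes
\[
\int\big[D(y)-D(0)\mathbf 1_{|y|<1}\big]|y|^{z-d}Y(y)\,dy+\frac{D(0)}z\int_{S^{d-1}}Y .
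\]
This is meromorphic on the convex region $\Re\theta>-d$, $\Re z>-1$, $\Re(\theta+z)<1$, so the identity extends to that region. For $\Re z<0$ the expression equals $\int[D(y)-D(0)]|y|^{z-d}Y(y)dy$.

Return to $\theta\in(1,2)$, where $C_\theta<0$, and take $-1<\Re z<-\alpha$. Differentiating radially in $x$ at $|x|=1$ gives the absolutely convergent integral
\[
\int b(x)\cdot[b(x)-b(x-y)]\,|y|^{z-d}Y(y)\,dy=\frac{|C_\theta|}\theta(\theta+z)G_\ell(z)Y(x).
\]
The remaining term of $Q$ contributes $c_\ell Y(x)/(\alpha+z)$ with $c_\ell$ real. The integral with the full kernel $Q$ is continuous on $-1<\Re z<0$, so we may let $z\to2i\tau-\alpha$. In the limit $c_\ell/(\alpha+z)$ is purely imaginary. Hence
\[
\Re\rho_\ell(\tau)=\frac{|C_\theta|}\theta\,\Re\left[(1+2i\tau)\frac{\Gamma(k+\epsilon+i\tau)\,\Gamma(k-i\tau)}{\Gamma(k+s-i\tau)\,\Gamma(k+s+\epsilon+i\tau)}\right].
\]

\textbf{Step 3: the sign.} The bracket has argument $\arctan2\tau+\Theta$. If $\epsilon s\le\frac12$, this lies in $[0,\frac\pi2]$ by Lemma \ref{lem:gamma}, so $\Re\rho_\ell\ge0$. If $\epsilon s>\frac12$, then $d\ge2$ and we may take $\ell=3$. The argument is then $\frac\pi2+(\epsilon s-\frac12+o(1))/\tau$, so $\Re\rho_3(\tau)<0$ for large $\tau$.
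\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:all}}]
Let $\mathbb W_i$ be Wiener measure on $C([0,t];\R^d)$ with initial measure $\nu_i$. By \eqref{eq:FK},
\[
I_t(h)=\frac1Z\int F_h(x_1^t-x_2^t)\cdot F_h(x_1^t-x_3^t)\,e^{\mathcal E}\,d\mathbb W_1\cdots d\mathbb W_N,
\]
where
\[
\mathcal E=-(\beta-1)J(x^0)-J(x^t)+\frac12\int_0^t(\Delta J-|\nabla J|^2)(x^u)\,du .
\]
The integral converges absolutely by the Cauchy--Schwarz inequality, since $\br_{12}^t$ and $\br_{13}^t$ have the same law.

Freeze the paths $z=(z_l)_{l\ne2,3}$, and call the second and third paths $\omega$ and $\omega'$. With $b_{ij}=b(x_i-x_j)$,
\[
\tfrac12|\nabla J|^2=\frac1{N^2}\Big[\sum_{i<j}|b_{ij}|^2+\sum_i\sum_{j<l}b_{ij}\cdot b_{il}\Big].
\]
The terms of $\mathcal E$ that involve both $\omega$ and $\omega'$ are therefore
\begin{multline*}
-\frac1N\Phi(\omega_t-\omega'_t)+\frac1N\int_0^t\Delta\Phi(\omega_u-\omega_u')\,du-\frac{\beta-1}N\Phi(\omega_0-\omega_0')\\
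-\frac1{N^2}\int_0^t\Big[|b(\omega_u-\omega_u')|^2+\sum_{l\ne2,3}\Xi(\omega_u-z_l^u,\omega_u'-z_l^u)\Big]du .
\end{multline*}
The kernels $\Phi(x-y)$, $|b(x-y)|^2=\theta^2|x-y|^{2\theta-2}$ and $\Xi$ are negative definite, by (K3) and Proposition \ref{prop:three}. By (K2), the negative of each is a positive definite kernel plus a term $\psi(x)+\psi(y)$. Further, $\Delta\Phi(x-y)=\theta(d+\theta-2)|x-y|^{\theta-2}$ is the increasing limit, as $\delta\downarrow0$, of the positive definite kernels $\theta(d+\theta-2)(\delta+|x-y|^2)^{\theta/2-1}$. With $g_1=e^{-\Phi/N}$, we can thus write
\[
e^{\mathcal E}=A_z(\omega)A_z(\omega')\,g_1(\omega_t-\omega_t')\,e^{D_z(\omega,\omega')} .
\]
Here $0<A_z<\infty$ almost everywhere, and $D_z$ is the increasing limit of positive definite kernels $D_z^\delta$ that are bounded on bounded sets of paths.

Fix $z$ for which the integral over $(\omega,\omega')$ converges absolutely. Let $f(\omega)$ be a component of $F_h(z_1^t-\omega_t)A_z(\omega)$. Choose increasing bounded sets $E_n$ of finite measure, on which $f$ is bounded, that exhaust the path space up to a null set. By (K1), the kernel $g_1(\omega_t-\omega_t')(e^{D_z^\delta}-1)$ is positive definite. So Lemma \ref{lem:int} gives
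\begin{equation}\label{eq:drop}
\iint v(\omega)v(\omega')\,g_1\,e^{D_z^\delta}\,d\mathbb W_2\,d\mathbb W_2\ge\iint v(\omega)v(\omega')\,g_1\,d\mathbb W_2\,d\mathbb W_2
\end{equation}
for $v=|f|\mathbf 1_{E_n}$ and for $v=f\mathbf 1_{E_n}$. The first choice shows that the right side converges absolutely for $v=f$. In the second, dominated convergence lets us send $\delta\to0$ and $n\to\infty$. Hence \eqref{eq:drop} holds with $v=f$ and with $D_z$ in place of $D_z^\delta$.

Since $t>0$, the image of $A_z\mathbb W_2$ under $\omega\mapsto\omega_t$ has the same null sets as Lebesgue measure. By Lemma \ref{lem:strict}, the right side of \eqref{eq:drop} is nonnegative for every component $f$. It is positive for at least one, because $F_h$ is not zero almost everywhere. Summing over components and integrating over $z$ gives $I_t(h)>0$.

Finally, a nonzero $h\in L^2(\bar\rho_T)$ satisfies $0<\E[h(|\br_{12}^t|)^2]<\infty$ for almost every $t\le T$. So $\bar I_T(h)>0$.
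\end{proof}

\section{Failure of coercivity}\label{sec:fail}
We give two counterexamples. The first shows that the range $R$ in Theorem \ref{thm:main}(3) must be finite, and that Theorem \ref{thm:all} is false for $\beta=0$ and $\theta<2$.

\begin{theorem}\label{thm:iid}
Let $\Phi$ be given by \eqref{eq:Phi} with $q<2$. There is a Schwartz probability density $f$ on $\R^d$ with the following property. If the $\bX_i^0$ are i.i.d.\ with density $f$, then for every $N\ge3$ and $T>0$ some $h\in C_c^\infty(0,\infty)$ has $\bar I_T(h)<0$.
\end{theorem}

\begin{proof}
Let $e$ be a unit vector, $\varphi\in C_c^\infty$ a probability density, and $\mathcal C=\{10,11,13\}$. For $k\ge1$ let $L_k=100^k$, and let $w_k$ be proportional to $\exp(-L_k)$ with $3\sum_kw_k=1$. Set
\[
f=\sum_{k\ge1}w_k\sum_{c\in\mathcal C}\varphi(\cdot-cL_ke).
\]
Choose $H\in C_c^\infty(\frac12,4)$ with
\[
H(1)=H(2)=1,\quad H(3)=-1,\quad H'(1)=1,\quad H'(2)=H'(3)=0,
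\]
and extend it to an odd function. Then
\begin{equation}\label{eq:null}
\sum_{c_3\in\mathcal C}H(c_3-c_1)=0\qquad\text{for each }c_1\in\mathcal C .
\end{equation}
Fix $N$ and $T$. Write $L=L_k$ and $h_k(r)=H(r/L)$, and let $k\to\infty$.

Let $c_iLe$ be the center of the bump from which $\bX_i^0$ is drawn. The probability that some particle comes from a level above $k$ is $o(w_k^3L^{q-2})$. Off that event, all $c_i$ lie in $[0,0.13]\cup\mathcal C$, and Gronwall's inequality gives
\[
\sup_{t\le T}|\bX^t-\bX^0|\le C\big(L^{q-1}+\sup_{t\le T}|\bB^t|\big).
\]
Unless $c_1,c_2,c_3\in\mathcal C$, the integrand of $I_t(h_k)$ then vanishes outside an event of probability $O(\exp(-cL^2))$, which is also $o(w_k^3L^{q-2})$.

The fields $L^{1-q}b(Lx)$ are bounded by $q|x|^{q-1}$ and converge locally uniformly to $q|x|^{q-2}x$. Also $L^{-1}=o(L^{q-2})$. Hence, conditionally on $(c_i)$,
\[
\frac{\bX_i^t}L=\big(c_i+tL^{q-2}V_i\big)e+o(L^{q-2}),\qquad V_i=-\frac qN\sum_j\sigma(c_i-c_j),\qquad\sigma(x)=\operatorname{sgn}(x)|x|^{q-1}.
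\]
This holds in mean square, uniformly in $t\le T$ and $(c_i)\in[0,13]^N$. By Taylor's formula, $w_k^{-3}I_t(h_k)$ equals, up to $o(L^{q-2})$, the expectation over $c_4,\dots,c_N\le13$ of
\[
\sum_{c_1,c_2,c_3\in\mathcal C}\Big[H(c_2-c_1)+2tL^{q-2}H'(c_2-c_1)(V_2-V_1)\Big]H(c_3-c_1).
\]
By \eqref{eq:null}, only the part of the bracket that depends on $c_3$ survives. The factor $H'$ then forces $(c_1,c_2)=(10,11)$ or $(11,10)$. For each of these two pairs,
\[
\sum_{c_3\in\mathcal C}\big[\sigma(c_2-c_3)-\sigma(c_1-c_3)\big]H(c_3-c_1)=1+2^{q-1}-3^{q-1}=:\delta,
\]
and $\delta>0$ because $q<2$. Thus $I_t(h_k)=w_k^3L^{q-2}\big(-4q\delta t/N+o(1)\big)$ uniformly on $[0,T]$. So $\bar I_T(h_k)<0$ for large $k$.
\end{proof}

The second counterexample shows that the conclusion of Theorem \ref{thm:main}(3) holds for all Schwartz data if and only if $\theta<2$.

\begin{theorem}\label{thm:smooth}
Let $\Phi$ be given by \eqref{eq:Phi} with $\theta=2$, and let $R>0$. There is a positive exchangeable Schwartz density for $\bX^0$ such that, for every $T>0$, some $h\in C_c^\infty(0,R)$ has $\bar I_T(h)<0$.
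\end{theorem}

\begin{proof}
Take $\varphi\in C_c^\infty(0.4R,0.6R)$ with $\varphi(R/2)=1$. Let
\[
h_n(r)=\varphi(r)\cos nr,\qquad f_n(x)=F_{h_n}(x_1-x_2)\cdot F_{h_n}(x_1-x_3),
\]
and let $\tilde f_n$ be the average of $f_n$ over permutations of the particles. Let $x^*$ be a configuration in which $x_1^*$ is the midpoint of $x_2^*$ and $x_3^*$, these two are at distance $R$, and all remaining distances exceed $R$. Near $x^*$, the function $\tilde f_n$ is a fixed positive multiple of $f_n$.

Let $\chi\in C_c^\infty(\R^{dN})$ be nonnegative, permutation invariant and positive at $x^*$, and put $\psi_n=\chi\tilde f_n$. Then $\int f_n\psi_n=\int\chi\tilde f_n^2\ge c_0>0$ for large $n$. Since $J$ is smooth, the functions
\[
u_n=\tfrac12\Delta\psi_n+\nabla\cdot(\psi_n\nabla J)=e^{-2J}\cG(e^{2J}\psi_n)
\]
are smooth and permutation invariant, with $\int u_n=0$ and $\|u_n\|_{C^k}\le C_kn^{k+2}$. Write $P_tf(x)=\E_xf(\bX^t)$. Reversibility and Dynkin's formula give
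\begin{equation}\label{eq:neg}
\int_0^T\!\!\int(P_tf_n)u_n\,dx\,dt=\int(P_Tf_n)\psi_n-\int f_n\psi_n\le-c_0+o(1).
\end{equation}
In the last step, $P_Tf_n\to0$ boundedly and pointwise by the Riemann--Lebesgue lemma.

Let $p_0$ be the standard Gaussian density on $\R^{dN}$ and let $w_0=1$. We choose $n_1<n_2<\cdots$ recursively, and set $w_j=n_j^{-j-2}$ and $p_j=p_{j-1}+w_ju_{n_j}$. We take $n_j$ so large that
\[
\|w_ju_{n_j}\|_\infty\le2^{-j-1}\min\Big\{w_{j-1},\min_{\operatorname{supp}\chi}p_0\Big\},\qquad\sup_{t\ge0}\Big|\int(P_tf_{n_j})\,p_{j-1}\Big|\le\frac{w_j}j .
\]
The first condition keeps each $p_j$ a positive Schwartz probability density. The second can be met by Theorem \ref{thm:sob}. Indeed, $m$ may be taken arbitrarily large when $\theta=2$, and radial integration by parts gives $\|h_n\|_*^2=O(n^{-m})$ for even $m$.

The series $\sum_jw_ju_{n_j}$ converges in every $C^k$ and is supported in $\operatorname{supp}\chi$. So $p=\lim p_j$ is a positive exchangeable Schwartz density, and $\|p-p_j\|_{L^1}=o(w_j)$. Start the system from $p=p_{j-1}+w_ju_{n_j}+(p-p_j)$. By \eqref{eq:neg}, for each $T>0$ we get $T\bar I_T(h_{n_j})\le w_j(-c_0+o(1))$ as $j\to\infty$.
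\end{proof}

\appendix
\section{Kernels and Fourier transforms}\label{sec:app}
A symmetric real kernel $k$ is \emph{positive definite} if $\sum c_ic_jk(x_i,x_j)\ge0$ for all finite families. It is \emph{negative definite} if this sum is nonpositive whenever $\sum c_i=0$. We use the following facts from \cite[Chapter 3]{BCR84}.
\begin{itemize}
\item[(K1)] Positive combinations, products and pointwise limits of positive definite kernels are positive definite. In particular, so is $e^k-1$ when $k$ is.
\item[(K2)] A symmetric kernel $\psi$ on $\R^d$ is negative definite if and only if $\psi(x,0)+\psi(0,y)-\psi(x,y)-\psi(0,0)$ is positive definite.
\item[(K3)] The kernel $|x-y|^\sigma$ is negative definite for $0<\sigma\le2$. The kernel $(\delta+|x-y|^2)^{-\sigma}$ is positive definite for $\delta>0$ and $\sigma\ge0$.
\end{itemize}

\begin{lemma}\label{lem:int}
If $k$ is a bounded measurable positive definite kernel and $v\in L^1(\mu)$, then $\iint v(x)v(y)k(x,y)\,d\mu\,d\mu\ge0$.
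\end{lemma}

\begin{proof}
Normalize $|v|\mu$ to a probability measure, and sample $x_1,\dots,x_n$ independently from it. Take the expectation of $n^{-2}\sum_{i,j}\operatorname{sgn}v(x_i)\operatorname{sgn}v(x_j)k(x_i,x_j)\ge0$ and let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:strict}
Let $g=e^{-c\Phi}$, with $c>0$ and $\Phi$ as in \eqref{eq:Phi} up to an additive constant. Then $g(x)=\int e^{-\tau|x|^2}\Pi(d\tau)$ for a nonzero finite measure $\Pi$ on $(0,\infty)$. If $\mu$ is a measure on $\R^d$ and $\iint v(x)v(y)g(x-y)\,d\mu\,d\mu$ converges absolutely, then this integral is positive unless $v=0$ $\mu$-almost everywhere.
\end{lemma}

\begin{proof}
The map $s\mapsto(a+s^{\theta/2})^\gamma$ is a composition of Bernstein functions. So $g$ is a completely monotone function of $|x|^2$ that vanishes at infinity, and Bernstein's theorem provides $\Pi$. Absolute convergence implies that $|v|\mu$ has uniformly bounded mass on unit balls, so $v\mu$ is tempered. By Fubini's theorem, the integral equals
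\[
\int(4\tau/\pi)^{d/2}\,\big\|e^{-2\tau|\cdot|^2}*(v\mu)\big\|_{L^2}^2\,\Pi(d\tau).
\]
If this vanishes, then $\widehat{v\mu}$ times a Gaussian is zero, so $v\mu=0$.
\end{proof}

\begin{lemma}\label{lem:cusp}
Let $f$ be smooth on $\R^d\setminus\{0\}$, with all derivatives rapidly decreasing at infinity. Suppose that, for some $\sigma>0$, $|\partial^jf(x)|\le C_j|x|^{\sigma-|j|}$ near $0$ for all multi-indices $j$. Then $|\widehat f(\xi)|\le C\jb\xi^{-d-\sigma}$.
\end{lemma}

\begin{proof}
For $|\xi|\ge1$, cut $f$ smoothly at radius $1/|\xi|$. The inner part has $L^1$ norm $O(|\xi|^{-d-\sigma})$. In the outer part, integrate by parts $n>d+\sigma$ times. This gives the bound $C|\xi|^{-n}|\xi|^{n-d-\sigma}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCR84} C. Berg, J. P. R. Christensen and P. Ressel. \emph{Harmonic Analysis on Semigroups}. Springer, 1984.
\bibitem{BG60} R. M. Blumenthal and R. K. Getoor. Some theorems on stable processes. \emph{Trans. Amer. Math. Soc.} 95 (1960), 263--273.
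\bibitem{CS13} L. Chen and H. Siedentop. Positivity of $|p|^a|q|^b+|q|^b|p|^a$. arXiv:1301.1524.
\bibitem{Eil00} S. Eilertsen. On weighted positivity and the Wiener regularity of a boundary point for the fractional Laplacian. \emph{Ark. Mat.} 38 (2000), 53--75.
\bibitem{FILS78} J. Fr\"ohlich, R. Israel, E. H. Lieb and B. Simon. Phase transitions and reflection positivity I. \emph{Comm. Math. Phys.} 62 (1978), 1--34.
\bibitem{HM11} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. \emph{Progr. Probab.} 63 (2011), 109--117.
\bibitem{KS91} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
\bibitem{LL20} Z. Li and F. Lu. On the coercivity condition in the learning of interacting particle systems. arXiv:2011.10480.
\bibitem{LLMTZ21} Z. Li, F. Lu, M. Maggioni, S. Tang and C. Zhang. On the identifiability of interaction functions in systems of interacting particles. \emph{Stochastic Process. Appl.} 132 (2021), 135--163.
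\bibitem{LMT20} F. Lu, M. Maggioni and S. Tang. Learning interaction kernels in stochastic systems of interacting particles from multiple trajectories. arXiv:2007.15174.
\bibitem{LZTM19} F. Lu, M. Zhong, S. Tang and M. Maggioni. Nonparametric inference of interaction laws in systems of agents from trajectory data. arXiv:1812.06003.
\bibitem{Mak57} E. Makai. On the inequality of Mathieu. \emph{Publ. Math. Debrecen} 5 (1957), 204--205.
\bibitem{RS23} M. Rosenzweig and S. Serfaty. Modulated logarithmic Sobolev inequalities and generation of chaos. arXiv:2307.07587.
\bibitem{Sob22} A. V. Sobolev. Eigenvalue asymptotics for the one-particle density matrix. \emph{Duke Math. J.} 171 (2022).
\bibitem{SW71} E. M. Stein and G. Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.
\bibitem{WSL23} X. Wang, I. Seroussi and F. Lu. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852.
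\bibitem{WL26} V. Wei and F. Lu. Learning interacting particle systems from unlabeled data. arXiv:2604.02581.
\bibitem{Yse25} H. Yserentant. The regularity of electronic wave functions in Barron spaces. arXiv:2502.17950.
\end{thebibliography}

\end{document}
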